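\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\mst}{\operatorname{mst}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\secant}{\operatorname{SECANT}}

\title{Near-optimal online learning of Lipschitz functions on every input sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate online learning of $1$-Lipschitz functions when the inputs come from an unknown metric space and the learner sees only the distances between the inputs so far. On $[0,1]$, Long showed that the optimal total absolute error in $m$ trials is $\Theta(\sqrt{\log m})$, and Geneson showed that the optimal sum of $(1+\epsilon)^{th}$ powers of the errors is $\Theta(\epsilon^{-1/2})$. We give one simple algorithm that attains both bounds on every curve of length $1$ in every metric space, without knowing the curve and with absolute constants. Our main result is that this algorithm is nearly optimal on each individual input sequence: its total absolute error is within a factor of $O((\log\log m)^{5/2})$ of the best worst-case error of any algorithm that is given the whole sequence in advance. For targets with values in a Banach space, we show that the nearest neighbor bound $O(\epsilon^{-1})$ can be improved if and only if the space is superreflexive.
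\end{abstract}

\noindent {\bf Keywords}: online learning, Lipschitz functions, metric spaces, instance optimality

\section{Introduction}

We work in the mistake-bound model for real-valued functions from \cite{KL,Long,Gen}. An algorithm $A$ faces an unknown target $f$ from a class $\mathcal F$ of functions on a set $X$. On trial $t$ it is shown a point $x_t\in X$, announces a guess $\hat y_t$, and is then told $f(x_t)$.

For a sequence $x=(x_0,\dots,x_m)$ and $p\ge1$, let $L_p(A,f,x)=\sum_{t=1}^m|\hat y_t-f(x_t)|^p$, so that the guess on trial $0$ is free. Let $L_p(A,\mathcal F)$ be the supremum of $L_p(A,f,x)$ over all $f\in\mathcal F$ and all finite sequences $x$, and let $\opt_p(\mathcal F)=\inf_A L_p(A,\mathcal F)$. We focus on the class $\Lip(X)$ of $1$-Lipschitz functions from a metric space $(X,d)$ to $\mathbb R$.

The class $\Lip([0,1])$, called $\mathcal F_\infty$ in earlier papers, is well understood. Kimber and Long \cite{KL} proved that $\opt_{1+\epsilon}(\mathcal F_\infty)=O(\epsilon^{-1})$, and Geneson \cite{Gen} showed that the true order is $\epsilon^{-1/2}$. Long \cite{Long} showed that the optimal absolute error in $m$ trials is $\Theta(\sqrt{\log m})$. Larger classes on $[0,1]$ were treated in \cite{GZ,Xie}. Lipschitz functions on $[0,1]^n$ were studied in \cite{GZ,DMM}. There the worst-case absolute error is $\Theta(m^{1-1/n})$ for $n\ge2$ \cite{GZ}, because the adversary can fill the cube with inputs.

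Such a bound says little about inputs that do not fill the space, for example inputs that are governed by a single hidden variable. Let $\mst(x)$ be the length of a minimum spanning tree of $x_0,\dots,x_m$. A learner that knows the inputs in advance can arrange them along a tour, as in \cite{HLP}, and Long's theorem then gives absolute error $O(\mst(x)\sqrt{\log m})$. This reduction is not available online, since a tree built online can be forced to have length $\Omega(\mst(x)\log m)$ \cite{IW}. The nearest neighbor rule has error $O(\mst(x)\log m)$ by the analysis of the greedy tree in \cite{IW}, and this is tight for that rule even on $[0,1]$. To our knowledge, no better bound was known for any online algorithm. Adaptation to local dimension \cite{KC} and advance knowledge of the inputs \cite{RXZ} have been studied for arbitrary labels, where the regret is polynomial in $m$.

We use the following algorithm, which we call $\secant$. On trial $t\ge1$, let $a_t$ be an earlier input nearest to $x_t$, and let $d_t=d(x_t,a_t)$. Among the earlier inputs at distance at least $d_t/4$ from $a_t$, let $b_t$ be one nearest to $a_t$, and let $D_t=d(a_t,b_t)$. If $d_t=0$ or $b_t$ does not exist, the guess is $f(a_t)$. Otherwise it is
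\[
\hat y_t=f(a_t)\pm\frac{d_t}{D_t}\bigl(f(b_t)-f(a_t)\bigr),
\]
with the plus sign if and only if $d(x_t,b_t)<\max(d_t,D_t)$. On the real line, this evaluates the secant through $a_t$ and $b_t$. The algorithm takes $O(t)$ steps on trial $t$, and it does not need to know $X$, $m$, $p$, or the Lipschitz constant.

\begin{thm}\label{curves}
For every metric space $X$, every $f\in\Lip(X)$, every $x\in X^{m+1}$ with $m\ge2$, and every $\epsilon\in(0,1)$, we have
\begin{align*}
L_{1+\epsilon}(\secant,f,x)&=O\bigl(\epsilon^{-1/2}\mst(x)^{1+\epsilon}\bigr),\\
L_1(\secant,f,x)&=O\bigl(\mst(x)\sqrt{\log m}\bigr),
\end{align*}
where the constants are absolute.
\end{thm}

Both bounds are sharp, by the results for $[0,1]$. However, many sequences are easier than their length suggests. For a fixed sequence $x$, define
\[
\opt_1(x)=\inf_A\ \sup_{f\in\Lip(X)}L_1(A,f,x).
\]
This is the worst-case error of the best algorithm designed for $x$, which knows all of the inputs and their order before the first trial. The nearest neighbor rule can exceed it by a factor of $\Omega(\sqrt{\log m})$, as the identity function on the dyadic points of $[0,1]$ shows. Our main result is that $\secant$ is exponentially closer to optimal on every sequence.

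\begin{thm}\label{mainth}
For every metric space $X$, every $f\in\Lip(X)$, and every $x\in X^{m+1}$ with $m\ge16$, we have
\[
L_1(\secant,f,x)=O\bigl((\log\log m)^{5/2}\bigr)\cdot\opt_1(x),
\]
where the constant is absolute. This remains true if $\opt_1(x)$ is defined using the expected error of randomized algorithms.
\end{thm}

The proofs have three parts. In Section \ref{s:flat} we show that the graph of a Lipschitz function over a short tree is flat at most places and scales. In Section \ref{s:curves} we bound the errors of $\secant$ in terms of flatness and apply H\"older's inequality, as in \cite{Gen}. That section also covers vector-valued targets. In Section \ref{s:seq} we convert any target on which $\secant$ does badly into a random target on which every algorithm does almost as badly.

Throughout, $B(y,r)$ is a closed ball, a set is \emph{$r$-separated} if its points are at distance at least $r$ from each other, and a \emph{power of two} may have a negative exponent. Walking twice along each edge of a tree shows that
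\begin{equation}\label{count}
\text{an $r$-separated subset of a tree of length $w$ has at most $1+2w/r$ points.}
\end{equation}

\section{Flatness bounds for short trees}\label{s:flat}

The estimate in this section is a form of Jones's traveling salesman inequality \cite{Jones}. That inequality was extended to $\mathbb R^n$ by Okikiolu \cite{Oki}, and to Hilbert and uniformly convex spaces by Schul \cite{Schul} and by Badger and McCurdy \cite{BM}. David and Schul \cite{DS} proved a version for doubling metric spaces and conjectured that doubling is unnecessary. We need a version for the product of an arbitrary metric space and a uniformly convex space, so we give a direct proof. It uses a penalized length, similar to the average distance functional of \cite{BOS}.

For $s\ge2$, a normed space $V$ is \emph{$s$-convex} if there is $c>0$ such that
\[
\Bigl\|\frac{v+v'}2\Bigr\|^s+c\|v-v'\|^s\le\frac{\|v\|^s+\|v'\|^s}2\qquad\text{for all }v,v'\in V.
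\]
Hilbert spaces are $2$-convex, and $\mathbb R$ and $\ell_s$ are $s$-convex by Clarkson's inequality. In this section we allow two cases. Either $V$ is $s$-convex and constants may depend on $s$ and $c$, or $V=\{0\}$, $1<s\le2$, and constants do not depend on $s$.

Give $Y=\ell_\infty\times V$ the norm $|(y,v)|=(\|y\|^s+\|v\|^s)^{1/s}$. A \emph{segment} is a set of the form $\{(\zeta(\theta),v_0+\theta v):0\le\theta\le1\}$, where $\|\zeta(\theta)-\zeta(\theta')\|=\Delta|\theta-\theta'|$ for some $\Delta\ge0$. A segment is isometric to an interval, but $\zeta$ need not be linear.

\begin{lem}\label{straight}
If a path in $Y$ has length at most $\lambda$ and its endpoints are at distance $\lambda-\eta$, then it lies within distance $O((\eta\lambda^{s-1})^{1/s})$ of a segment with the same endpoints.
\end{lem}

\begin{proof}
Write the path as $(\gamma_1,\gamma_2)$ and let $h=(\eta\lambda^{s-1})^{1/s}$. Let $\lambda_1$ be the length of $\gamma_1$, let $\Delta$ be the distance between its endpoints, and let $u$ be arclength along $\gamma_1$. By Minkowski's inequality, the path $(u,\gamma_2)$ in $\mathbb R\times V$, normed like $Y$, has length at most $\lambda$. Its endpoints are at distance between $\lambda-\eta$ and $\lambda$. Thus $(\lambda_1-\Delta)^s\le\lambda_1^s-\Delta^s\le\lambda^s-(\lambda-\eta)^s\le sh^s$.

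We claim that $(u,\gamma_2)$ stays within $O(h)$ of its straight chord. This is trivial if $V=\{0\}$. Otherwise $\mathbb R\times V$ is $s$-convex. A point of the path other than the endpoints splits the chord vector as $\alpha e+\alpha'e'$, with unit vectors $e,e'$ and, say, $0<\alpha\le\alpha'$. For a constant $c'>0$,
\[
\lambda-\eta\le\alpha|e+e'|+\alpha'-\alpha\le\lambda-c'\alpha|e-e'|^s.
\]
The distance from the point to the chord is at most $\frac{\alpha\alpha'}{\alpha+\alpha'}|e-e'|\le\alpha|e-e'|=O(h)$, as claimed.

So the original path is within $O(h)$ of $\{(g(\theta),v_0+\theta v):0\le\theta\le1\}$, where $g$ is the constant speed parametrization of $\gamma_1$, and $v_0$ and $v_0+v$ are the endpoints of $\gamma_2$. Define coordinatewise
\[
\zeta(\theta)=\max\Bigl\{\inf_{\theta'}\bigl(g(\theta')+\Delta|\theta-\theta'|\bigr),\ g(0)-\Delta\theta,\ g(1)-\Delta(1-\theta)\Bigr\}.
\]
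Then $\zeta$ is $\Delta$-Lipschitz and has the same endpoints as $g$, which forces $\|\zeta(\theta)-\zeta(\theta')\|=\Delta|\theta-\theta'|$. Since $g$ is $\lambda_1$-Lipschitz, $\|\zeta(\theta)-g(\theta)\|\le\lambda_1-\Delta=O(h)$.
\end{proof}

A \emph{network} is a finite tree $T$ whose edges are intervals, together with a $1$-Lipschitz map $\pi:T\to Y$. We write $|T|$ for its total length. For $z\in S\subseteq Y$, let $h_S(z,r)$ be the infimum of all $h$ such that $S\cap B(z,r)$ lies within distance $h$ of a segment.

\begin{thm}\label{flat}
Let $S$ be a subset of the image of a network of length $w$, and let $\Lambda\ge1$. Let $E(r)$ be the supremum of $r^{1-s}\sum_{z\in Z}h_S(z,\Lambda r)^s$ over all $r$-separated $Z\subseteq S$. Then the sum of $E(r)$ over all powers of two $r\le2w$ is $O(w/(s-1))$, where the constant may also depend on $\Lambda$.
\end{thm}

\begin{proof}
Let $Q_r(T)$ be the supremum of $\sum_{z\in Z}\dist(z,\pi(T))^s$ over all $r$-separated $Z\subseteq S$, and define
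\[
\Phi(r)=\inf_T\bigl(|T|+r^{1-s}Q_r(T)\bigr),
\]
where $T$ ranges over all networks. Then $\Phi$ is nonincreasing and $0\le\Phi\le w$. We will find a positive integer $k=O(1/(s-1))$ for which $E(r)=O(\Phi(r)-\Phi(2^kr)+r)$. The theorem follows because the sum telescopes. By rescaling, assume that $r=1$.

Call a network $T'$ a \emph{shortening} of $T$ if there are finitely many subtrees $U_i$ of $T$ whose images cover $\pi(T)\setminus\pi(T')$, and numbers $0\le h_i\le C_0$, such that $\pi(U_i)$ lies within $h_i$ of $\pi(T')$ and
\[
\sum_i(1+|U_i|)h_i^s\le C_0(|T|-|T'|).
\]
Here $C_0$ is a constant large enough for the three constructions below, none of which involves $k$.

For a shortening we have $Q_1(T')=O(Q_1(T)+|T|-|T'|)$. To see this, take a $1$-separated set $Z$. For points of $Z$ farther than $\frac14$ from $\pi(T)$, the distance grows by a factor of at most $1+4C_0$. The other points of $Z$ have nearest points that are $\frac12$-separated in $T$, and by \eqref{count} at most $1+4|U_i|$ of these lie in $U_i$.

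Choose $T_0$ with $|T_0|+Q_1(T_0)\le\Phi(1)+1$. Let $T$ be obtained from $T_0$ by at most three shortenings, and let $G=Q_1(T_0)+|T_0|-|T|$. Then $Q_1(T)\le C_1G$ for a constant $C_1\ge1$. Let $k$ be least with $2^{k(s-1)}\ge2C_1$, and let $M=\Phi(1)-\Phi(2^k)+1$. Since $\Phi(2^k)\le|T|+G/2\le\Phi(1)+1-G/2$, we have $G\le2M$. Thus every such $T$ satisfies
\begin{equation}\label{budget}
|T_0|-|T|\le2M\qquad\text{and}\qquad Q_1(T)=O(M).
\end{equation}
It remains to show that $E(1)=O(M)$.

\emph{First shortening.} Root $T_0$ anywhere. Let $T_1$ consist of the root and all points that have a descendant at tree distance at least $1$. The closure $U_i$ of each removed component lies within $\min(1,|U_i|)$ of $T_1$, so this is a shortening. A path of length $1$ was removed below each leaf of $T_1$ other than the root, so there are at most $2M$ such leaves by \eqref{budget}. We \emph{mark} the root, the leaves, and the branch points of $T_1$, which gives $O(M)$ marks.

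\emph{Second shortening.} Let $R=2\Lambda+3$. Call a point \emph{free} if its tree distance from every mark exceeds $R$. Suppose that $u$ is free, and that some $u'$ at tree distance more than $R$ from $u$ has $|\pi(u)-\pi(u')|\le R-1$. Delete the open arc $(u,u'')$ of length $R$ that begins the path from $u$ to $u'$. This arc has no branch points, so the tree falls into two pieces. Reconnect them by a new edge $uu'$ of length $R-1$, on which $\pi$ is linear, and mark $u$, $u'$, and $u''$. All leaves and branch points are still marked, and the length has dropped by $1$.

Repeat this step for as long as possible, and call the result $T_2$. Marks are never deleted, so the image of each deleted arc lies within $R$ of $\pi(T_2)$. The new edges are too short to contain free points, so all deleted arcs belong to $T_1$. Hence $T_2$ is a shortening of $T_1$. By \eqref{budget} there were at most $2M$ steps, so $T_2$ has $O(M)$ marks. Each free point $u$ of $T_2$ is the center of an unmarked arc $I(u)$ of length $2R$, and
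\begin{equation}\label{single}
\text{every $u'\in T_2$ with $|\pi(u)-\pi(u')|\le R-1$ lies in $I(u)$.}
\end{equation}

\emph{Third shortening.} Fix a $1$-separated $Z\subseteq S$. For $z\in Z$, let $u_z\in T_2$ be a point whose image is nearest to $z$. Call $z$ \emph{good} if $|z-\pi(u_z)|\le\frac14$ and $u_z$ is free. The first condition fails for $O(M)$ points by \eqref{budget}. For the others, the points $u_z$ are $\frac12$-separated. The marks cut $T_2$ into $O(M)$ arcs, so only $O(M)$ of these $u_z$ are not free. Since $h_S(z,\Lambda)\le\Lambda$, the points that are not good contribute $O(M)$.

For good $z$, each arc $I(u_z)$ meets $O(1)$ of the others. So the good points split into $O(1)$ classes, each with disjoint arcs. Fix a class $Z'$. By \eqref{single}, its points are more than $2\Lambda+1$ apart. Let $h_z$ be the supremum of $\dist(y,\pi(T_2))$ over $y\in S\cap B(z,\Lambda)$. Points chosen from different balls are $1$-separated, so $\sum_{z\in Z'}h_z^s\le Q_1(T_2)=O(M)$. A point of $\pi(T_2)$ nearest to such a $y$ is within $2\Lambda+\frac12$ of $\pi(u_z)$. By \eqref{single}, it follows that $S\cap B(z,\Lambda)$ lies within $h_z$ of $\pi(I(u_z))$.

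Let $2R-\eta_z$ be the distance between the images of the ends of $I(u_z)$. Replace all of these arcs by the segments from Lemma \ref{straight}, contracting an arc if its segment is a point. This is a shortening that saves length $\sum_{z\in Z'}\eta_z$, so that sum is at most $2M$. Finally $h_S(z,\Lambda)\le h_z+O(\eta_z^{1/s})$, so $Z'$ contributes $O(M)$.
\end{proof}

\section{Sharp bounds for unknown curves}\label{s:curves}

In this section $f$ belongs to the class $\Lip(X,V)$ of $1$-Lipschitz maps into an $s$-convex space $V$, and errors are measured by the norm of $V$. Theorem \ref{curves} is the case $V=\mathbb R$, $s=2$. Let $e_t$ be the error of $\secant$ on trial $t$, and let $w=\mst(x)$. A repeated input causes no error and can be ignored, so we assume that the inputs are distinct.

Join each pair of inputs by an interval whose length is their distance, and give the resulting graph its shortest path metric. This metric extends $d$, and $f$ remains $1$-Lipschitz when it is extended linearly along the intervals. Let $\Gamma$ be the union of the intervals in a minimum spanning tree, with the restricted metric $d$. Like every compact metric space, $\Gamma$ can be regarded as a subset of $\ell_\infty$. The graph of $f$ over $\Gamma$ is then the image of a network of length $2w$ in $Y$.

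From now on, balls are taken in $\Gamma$. Let $\beta(y,r)$ be the infimum of $h/r$ over all $h$ such that the graph of $f$ over $B(y,r)$ lies within $h$ of a segment. Define $\beta_0(y,r)$ in the same way for the ball $B(y,r)\subseteq\ell_\infty$ itself. Note that $\beta_0\le\beta\le2$.

If a set $B\subseteq\Gamma$ lies within $h$ of a segment, then the position of a nearby point on the segment gives a \emph{coordinate} $\xi:B\to\mathbb R$ with
\begin{equation}\label{coord}
\bigl|\,d(y,y')-|\xi(y)-\xi(y')|\,\bigr|\le2h\qquad\text{for all }y,y'\in B.
\end{equation}
If the graph of $f$ over $B$ lies within $h$ of a segment and $B$ has diameter more than $2h$, then we obtain both \eqref{coord} and a vector $v\in V$ with
\begin{equation}\label{affine}
\|f(y)-f(y')-(\xi(y)-\xi(y'))v\|\le2h\qquad\text{for all }y,y'\in B.
\end{equation}

Let $\delta_t$ be the power of two with $\delta_t\le d_t<2\delta_t$. We always have $e_t\le2d_t\le4\delta_t$. When $b_t$ exists, let $k_t$ be the least positive integer with $2^{k_t}\delta_t\ge D_t$. For $j\ge1$, let $\mathcal T(j,r)$ be the set of trials for which $b_t$ exists, $j\le k_t$, and $2^j\delta_t=r$. It is empty unless $r$ is a power of two with $r\le2w$.

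\begin{lem}\label{sep}
The trials on which $b_t$ does not exist have total absolute error $O(w)$. The inputs $x_t$ with $t\in\mathcal T(j,r)$ are $\frac r{16}$-separated, so $|\mathcal T(j,r)|=O(w/r)$.
\end{lem}

\begin{proof}
Suppose that $t<u$ and $\delta_t=\delta_u=\delta$. Since $d(x_t,a_t)\ge\delta$, one of $x_t$ and $a_t$ is at distance at least $\delta/2>d_u/4$ from $a_u$. So $b_u$ exists and $D_u\le d(x_t,x_u)+4\delta$. Thus for each $\delta\le w$ there is at most one trial without $b_t$, which proves the first claim.

Now let $t,u\in\mathcal T(j,r)$. We have $d(x_t,x_u)\ge\delta$, which suffices if $j=1$. If $j>1$, then $r/2<D_u\le5d(x_t,x_u)$. The bound on the size follows from \eqref{count}.
\end{proof}

Call a trial $t$ \emph{exceptional} if $\beta_0(x_t,2^{j+1}\delta_t)\ge2^{-j}/48$ for some $1\le j\le k_t$.

\begin{lem}\label{local}
If $b_t$ exists and $t$ is not exceptional, then $e_t=O\bigl(\delta_t\sum_{j=1}^{k_t}\beta(x_t,2^{j+1}\delta_t)\bigr)$.
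\end{lem}

\begin{proof}
Write $a=a_t$, $\delta=\delta_t$, and $k=k_t$. For $y,y'\ne a$, let $\sigma(y)=(f(y)-f(a))/d(a,y)$. Let $\chi(y,y')=1$ if $d(y,y')<\max(d(a,y),d(a,y'))$, and let $\chi(y,y')=-1$ otherwise. Then $e_t=d_t\|\sigma(x_t)-\chi(x_t,b_t)\sigma(b_t)\|$.

Suppose that $a,y,y'$ have coordinates as in \eqref{coord} with $\xi(a)=0$. Let $\alpha\ge\alpha'$ be the distances from $a$ to $y$ and $y'$, in some order, and suppose that $\alpha'>6h$. If $\xi(y)$ and $\xi(y')$ have the same sign, then $d(y,y')\le\alpha-\alpha'+6h<\alpha$. Otherwise $d(y,y')\ge\alpha+\alpha'-6h>\alpha$. Thus
\begin{equation}\label{side}
\chi(y,y')=\sgn\xi(y)\cdot\sgn\xi(y').
\end{equation}

Next suppose that the graph of $f$ over $\{a,y,y'\}$ lies within $h$ of a segment. We claim that
\begin{equation}\label{slope}
\|\sigma(y)-\chi(y,y')\sigma(y')\|\le14h/\alpha'.
\end{equation}
The left side is at most $2$, so we may assume that $\alpha'>7h$. Then \eqref{coord} and \eqref{affine} give $\|v\|\le2$ and $\|\sigma(y)-v\sgn\xi(y)\|\le6h/\alpha'$. The same holds for $y'$, so \eqref{side} gives the claim.

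Let $c_0=x_t$ and $c_k=b_t$. Since $\Gamma$ is connected, for $0<j<k$ we can choose $c_j\in\Gamma$ with $d(a,c_j)=2^j\delta$. For $1\le j\le k$, the ball $B(x_t,2^{j+1}\delta)$ contains $a$, $x_t$, $c_{j-1}$, and $c_j$. The last two points are at distance at least $2^j\delta/8$ from $a$. As $t$ is not exceptional, the ball has coordinates with $6h<\delta/4$, so \eqref{side} gives $\chi(x_t,c_j)=\chi(x_t,c_{j-1})\chi(c_{j-1},c_j)$. By \eqref{slope},
\[
\|\chi(x_t,c_{j-1})\sigma(c_{j-1})-\chi(x_t,c_j)\sigma(c_j)\|=O\bigl(\beta(x_t,2^{j+1}\delta)\bigr).
\]
Summing over $j$ completes the proof, since $\chi(x_t,c_0)=1$.
\end{proof}

\begin{thm}\label{upperbound}
If $V$ is $s$-convex, $f\in\Lip(X,V)$, and $\epsilon\in(0,1)$, then $L_{1+\epsilon}(\secant,f,x)=O(\epsilon^{-(1-1/s)}w^{1+\epsilon})$, where the constant depends only on $V$ and $s$.
\end{thm}

\begin{proof}
Let $p=1+\epsilon$. Since $e_t\le2w$, we may assume that $\epsilon\le\frac12$. For each power of two $r\le2w$, let $\gamma_r\ge0$ be least such that every $\frac r{16}$-separated $Z\subseteq\Gamma$ satisfies $\sum_{y\in Z}\beta(y,2r)^s\le\frac wr\gamma_r^s$. Applying Theorem \ref{flat} to the graph of $f$ with $\Lambda=64$ gives $\sum_r\gamma_r^s=O(1)$.

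For a trial covered by Lemma \ref{local}, Jensen's inequality with weights $2^{-j}$ gives
\[
e_t^p=O\Bigl(\sum_{j=1}^{k_t}2^{-j}(2^j\delta_t)^p\beta(x_t,2^{j+1}\delta_t)^p\Bigr).
\]
By Lemma \ref{sep} and H\"older's inequality, $\sum_{t\in\mathcal T(j,r)}\beta(x_t,2r)^p=O(\frac wr\gamma_r^p)$. So these trials contribute $O(w\sum_rr^\epsilon\gamma_r^p)$.

An exceptional trial belongs to some $\mathcal T(j,r)$ with $\beta(x_t,2r)\ge2^{-j}/48$, and its error is at most $2^{2-j}r$. For given $j$ and $r$, the number of such trials is $O(\frac wr\min(1,2^j\gamma_r)^s)$. Since $p\le\frac32$ and $s\ge2$, we have $\sum_j2^{-jp}\min(1,2^j\gamma_r)^s=O(\gamma_r^p)$. So the exceptional trials also contribute $O(w\sum_rr^\epsilon\gamma_r^p)$.

The trials without $b_t$ contribute $O(w^p)$. Finally, by H\"older's inequality,
\[
\sum_rr^\epsilon\gamma_r^p\le\Bigl(\sum_r\gamma_r^s\Bigr)^{p/s}\Bigl(\sum_rr^{\epsilon s/(s-p)}\Bigr)^{1-p/s}=O\bigl(w^\epsilon\epsilon^{-(1-1/s)}\bigr).\qedhere
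\]
\end{proof}

Take $\epsilon=1/\log_2(2m)$ and use $\sum_te_t\le m^{\epsilon/(1+\epsilon)}(\sum_te_t^{1+\epsilon})^{1/(1+\epsilon)}$. This gives the next corollary, which completes the proof of Theorem \ref{curves}.

\begin{cor}\label{abs}
If $V$ is $s$-convex, $f\in\Lip(X,V)$, and $m\ge2$, then $L_1(\secant,f,x)=O(w(\log m)^{1-1/s})$.
\end{cor}

We turn to lower bounds. On every curve, knowing the curve improves the error by at most an absolute constant factor as $\epsilon\to0$. Below, $\mathcal H^1$ is one-dimensional Hausdorff measure.

\begin{cor}
There are absolute constants $c,C>0$ such that every compact connected metric space $X$ satisfies
\[
c\,\mathcal H^1(X)\le\liminf_{\epsilon\to0}\sqrt\epsilon\,\opt_{1+\epsilon}(\Lip(X))\le\limsup_{\epsilon\to0}\sqrt\epsilon\,L_{1+\epsilon}(\secant,\Lip(X))\le C\,\mathcal H^1(X).
\]
\end{cor}

\begin{proof}
If $\mathcal H^1(X)<\infty$, then $X$ is the image of a path of length at most $2\mathcal H^1(X)$ (see \cite{AO}). So the upper bound follows from Theorem \ref{curves}.

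For the lower bound, let $r>0$ be at most the diameter of $X$, and let $Z_r$ be a maximal $r$-separated set. Suppose that $g_z$ is a $1$-Lipschitz function on $[0,r/2]$ with $g_z(0)=0$ for each $z\in Z_r$. Then $y\mapsto\sum_zg_z(\max(0,r/2-d(y,z)))$ belongs to $\Lip(X)$. By connectedness, every distance in $[0,r/2]$ from $z$ is attained.

The adversary in \cite{Gen} forces $(1+\epsilon)$-error $\Omega(\epsilon^{-1/2})$ on $[0,1]$ using $1$-Lipschitz functions that vanish at $0$. Running a scaled copy of it for each $z$ in turn forces error $\Omega(|Z_r|r^{1+\epsilon}\epsilon^{-1/2})$. Let $\epsilon\to0$, and note that $\mathcal H^1(X)\le\liminf_{r\to0}2r|Z_r|$.
\end{proof}

The rate $O(\epsilon^{-1})$ on $[0,1]$ holds for every target space, since the nearest neighbor rule errs by at most $d_t$ and $\sum_td_t^{1+\epsilon}=O(\epsilon^{-1})$ \cite{KL}. We can say exactly when it can be improved. The lower bound uses trees in Banach spaces in the same way as \cite{JS}.

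\begin{cor}
If a Banach space $V$ is superreflexive, then there is $\alpha<1$ such that $L_{1+\epsilon}(\secant,f,x)=O(\epsilon^{-\alpha}\mst(x)^{1+\epsilon})$ for all $X$, $x$, and $f\in\Lip(X,V)$. Otherwise $\opt_{1+\epsilon}(\Lip([0,1],V))=\Omega(\epsilon^{-1})$. For $V=\ell_s$ with $2\le s<\infty$, Theorem \ref{upperbound} is sharp.
\end{cor}

\begin{proof}
Pisier \cite{Pisier} proved that every superreflexive space has an equivalent norm that is $s$-convex for some $s$. The guesses of $\secant$ do not depend on the norm, so Theorem \ref{upperbound} applies.

A \emph{$\mu$-tree} is a complete binary tree of vectors in the unit ball in which each internal node is the average of its two children, and siblings are at least $\mu$ apart. Given a $\mu$-tree of depth $k=\lceil1/\epsilon\rceil$, the adversary sets $f(0)=0$ and lets $f(1)$ be the root. It then queries the midpoints of the dyadic intervals, level by level. If an interval of length $2^{-j}$ has slope $v$, the adversary assigns the children of $v$ as the slopes of its halves, in whichever order gives the larger error. That error is at least $\mu2^{-j-2}$, so the total is at least $\sum_{j<k}2^j(\mu2^{-j-2})^{1+\epsilon}=\Omega(k\mu^{1+\epsilon})$.

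James \cite{James} proved that a space which is not superreflexive has $\mu$-trees of every depth for a fixed $\mu>0$. In $\ell_s$, the signed sums of the first $j\le k$ unit vectors, multiplied by $k^{-1/s}$, form a $2k^{-1/s}$-tree.
\end{proof}

\section{Near-sharp bounds for every input sequence}\label{s:seq}

In this section we prove Theorem \ref{mainth}. We keep the notation of Section \ref{s:curves} with $V=\mathbb R$ and $s=2$, and let $S$ be the set of inputs. Every $1$-Lipschitz function on $S$ extends to $X$ by McShane's theorem, so we only define targets on $S$. Our lower bounds use random targets that do not depend on the algorithm, so they also apply to randomized algorithms. The first one comes from the standard dual solution for Kruskal's algorithm.

\begin{lem}\label{mstlower}
We have $\opt_1(x)\ge w/2$.
\end{lem}

\begin{proof}
For $r>0$, join two inputs when their distance is at most $r$, and let $n(r)$ be the number of components. By Kruskal's algorithm, $\int_0^\infty(n(r)-1)\,dr=w$. For $t\ge1$, let $\varphi_t(y)$ be the measure of the set of $r$ for which $x_t$ is the earliest input in the component of $y$. Then $\varphi_t$ vanishes on the inputs before $x_t$, and $\sum_t\varphi_t(x_t)=w$.

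Since $y$ and $y'$ share a component when $r\ge d(y,y')$, we have $\sum_t|\varphi_t(y)-\varphi_t(y')|\le2d(y,y')$. So $\frac12\sum_t\pm\varphi_t$ is $1$-Lipschitz for all signs. With independent uniform signs, the expected error on trial $t$ is at least $\varphi_t(x_t)/2$.
\end{proof}

By this lemma and Corollary \ref{abs}, we may assume that $m$ is large. Let $N=2^\ell$ be the power of two with $\log_2m\le N<2\log_2m$. A \emph{scale} is a power of two in $[w/m,2w]$, so there are $O(N)$ scales. Note that $\beta_0\le1/N+2\beta_0^{1+1/\ell}$. Apply \eqref{count} and Theorem \ref{flat} to $\Gamma$, with $V=\{0\}$ and exponent $1+1/\ell$. For $\Lambda\in\{2,10\}$ and any $\frac r{16}$-separated sets $Z_r\subseteq\Gamma$, we obtain
\begin{equation}\label{horiz}
\sum_{\text{scales }r}r\sum_{y\in Z_r}\beta_0(y,\Lambda r)=O(w\ell).
\end{equation}

We first select a sparse set of trials that accounts for the error of $\secant$, and near which $\Gamma$ is much flatter than the graph of $f$.

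\begin{lem}\label{select}
There is a set $\mathcal A$ of trials with $\delta_t\ge w/m$, with a scale $r_t\in[2\delta_t,N\delta_t]$ and a radius $\varrho_t\in[r_t,2r_t]$ for each $t\in\mathcal A$, such that the following statements hold. We write
\[
\beta_t=\beta(x_t,2r_t),\qquad h_t=\beta_tr_t/200,\qquad B_t=B(x_t,\varrho_t),\qquad B_t^+=B(x_t,4r_t).
\]
\begin{enumerate}
\item[(i)] For $t\in\mathcal A$, we have $\beta_t\ge1/N$, and $B(x_t,10r_t)$ lies within $h_t$ of a segment.
\item[(ii)] Let $t,u\in\mathcal A$ be distinct. If $r_u=r_t$, then $d(x_t,x_u)>10r_t$. If $r_u<r_t$, then $r_u\le r_t/N^4$, and $B_u^+$ is either contained in $B_t$ or disjoint from it.
\item[(iii)] $\sum_{t=1}^me_t=O\bigl(\ell^2w+\ell^2\sum_{t\in\mathcal A}\beta_t\delta_t\bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
The trials with $\delta_t<w/m$ or without $b_t$ have total error $O(w)$. So do the remaining trials with $k_t>\ell$, since by Lemma \ref{sep} there are $O(w/(N\delta))$ of them with $\delta_t=\delta$. Each remaining exceptional trial satisfies $e_t\le4\delta_t\le192\cdot2^j\delta_t\beta_0(x_t,2^{j+1}\delta_t)$ for some $j\le k_t\le\ell$. By Lemma \ref{sep} and \eqref{horiz}, these trials have total error $O(w\ell^2)$.

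Apply Lemma \ref{local} to the rest, and choose the index $j\le\ell$ that contributes the most. Keep those of the rest with $k_t\ge j$, and set $r_t=2^j\delta_t$. The total error of $\secant$ is $O(w\ell^2+\ell\Sigma)$, where $\Sigma$ is the sum of $\beta_t\delta_t$ over the kept trials. A kept trial that violates (i) has $\beta_t\le1/N+2000\beta_0(x_t,10r_t)$. By Lemma \ref{sep} and \eqref{horiz}, dropping these trials decreases $\Sigma$ by $O(w\ell)$.

For each kept $t$, the ball $B(x_t,10r_t)$ contains $O(1)$ kept inputs of the same scale. Indeed $h_t\le r_t/100$, so their coordinates \eqref{coord} are $\frac{r_t}{25}$-separated and lie in an interval of length $21r_t$. Hence we can color the trials with $O(1)$ colors so that inputs of the same color and scale $r$ are more than $10r$ apart. Split each color class according to $\log_2r_t$ modulo $4\ell$, and keep the class that contributes the most to $\Sigma$. This loses a factor of $O(\ell)$.

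Finally, choose each $\varrho_t$ uniformly at random from $[r_t,2r_t]$. For a given $u$ and a given larger scale, at most one $B_t$ can meet $B_u^+$. It meets $B_u^+$ without containing it with probability at most $8r_u/r_t$. These probabilities sum to at most $16/N^4\le\frac12$. So for some choice of radii, dropping every $u$ for which this happens retains half of $\Sigma$.
\end{proof}

We would now like to put a bump of height $\beta_t\delta_t$ and random sign around each $x_t$ with $t\in\mathcal A$. The difficulty is that the slopes of bumps at different scales accumulate. We use the target $f$ itself to fix this. Where its graph bends, paths along the graph are longer than their chords, so a bump can climb more slowly there and still reach the same height. The growth of length due to bending goes back to Bishop and Jones \cite{BJ}, and functions defined by cheapest paths are standard in the study of differentiability (see \cite{Bate}).

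\begin{lem}\label{bumps}
There are $O(1)$-Lipschitz functions $\varphi_t:S\to[0,\infty)$ for $t\in\mathcal A$ such that $\varphi_t(y)=0$ whenever $d(y,x_t)\ge\delta_t$, $\varphi_t(x_t)\ge\delta_t/2$, and
\begin{equation}\label{square}
\sum_{t\in\mathcal A}\beta_t^2\bigl(\varphi_t(y)-\varphi_t(y')\bigr)^2=O\bigl(d(y,y')^2\bigr)\qquad\text{for all }y,y'\in S.
\end{equation}
\end{lem}

\begin{proof}
Let $\rho(y,y')=(d(y,y')^2+(f(y)-f(y'))^2)^{1/2}$ be the distance between points of the graph of $f$, so that $d\le\rho\le\sqrt2d$. Let $\kappa>0$ be a sufficiently small absolute constant. For $u\in\mathcal A$, define
\[
\omega_u(y,y')=
\begin{cases}
1-\kappa\beta_u^2&\text{if $d(y,y')\le h_u$ and both $y,y'$ lie in $B_u$,}\\
1+h_u/d(y,y')&\text{if $d(y,y')>h_u$ and at least one of $y,y'$ lies in $B_u^+$,}\\
1&\text{otherwise.}
\end{cases}
\]
For $t\in\mathcal A$, the \emph{cost} of a step from $y$ to $y'$ is $\rho(y,y')\prod_{u:\,r_u<r_t}\omega_u(y,y')$. Let $\varphi_t(y)$ be the least total cost of a chain of steps in $S$ from $y$ to a point at distance at least $\delta_t$ from $x_t$. Such a point exists, for example $a_t$. Note that $|\varphi_t(y)-\varphi_t(y')|$ is at most the cost of the step from $y$ to $y'$.

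By (ii), each point lies in at most one ball $B_u^+$ of each scale. By (i) and (ii), the numbers $h_u$ at different scales differ by a factor of at least $2$. So the factors greater than $1$ in any step have product at most $e^4$. Hence $\varphi_t$ is $O(1)$-Lipschitz, and $\varphi_t=O(\delta_t)$ since $\varphi_t(a_t)=0$.

To prove \eqref{square}, it suffices by symmetry to sum over those $t$ with $d(y,x_t)<\delta_t$. There is at most one at each scale. The terms with $h_t<d(y,y')$ are $O(h_t^2)$, and they sum to $O(d(y,y')^2)$. List the other $t$ as $t_1,t_2,\dots$ in order of increasing scale. Both $y$ and $y'$ lie in each $B_{t_i}$, so these terms sum to at most a constant times
\[
d(y,y')^2\sum_i\beta_{t_i}^2\prod_{i'<i}(1-\kappa\beta_{t_{i'}}^2)\le d(y,y')^2/\kappa.
\]

It remains to show that $\varphi_t(x_t)\ge\delta_t/2$. Take a cheapest chain from $x_t$. We remove the factors $\omega_u$ from the cost one scale at a time, starting with the smallest. When we remove scale $r$, we will modify the chain, keeping its endpoints, so that its cost increases by at most $2r$. At the end, the cost is the $\rho$-length of a chain, which is at least $\delta_t$. The total increase is at most $4r_t/N^4\le\delta_t/2$, so this suffices.

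Let $r$ be the smallest remaining scale, and let $W(y,y')$ be the product of the factors $\omega_{u'}(y,y')$ with $r<r_{u'}<r_t$. Consider $u$ with $r_u=r$. The diameter of $B_u^+$ is at most $8r\le h_{u'}$ for every such $u'$. By (ii), it follows that $W$ equals a constant $W_u\le1$ on steps inside $B_u^+$, and that $W\ge W_u$ on steps with one end in $B_u^+$.

A \emph{run} for $u$ is a maximal subchain that lies in $B_u^+$, has all steps of $d$-length at most $h_u$, and contains a step inside $B_u$. Runs are disjoint, and outside the runs every factor of scale $r$ is at least $1$. We replace each run by the single step between its ends.

Consider a run for $u$ of $\rho$-length $\lambda$ whose ends are at $\rho$-distance $\lambda-\eta$. The $\rho$-diameter of $B_u$ is at most $6r$. So the part of the run between its first and last points in $B_u$ has $\rho$-length at most $6r+\eta$. The old cost of the run is thus at least $W_u(\lambda-\kappa\beta_u^2(6r+\eta))$, and the new cost is $W_u(\lambda-\eta)$. The increase is at most
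\begin{equation}\label{increase}
W_u\bigl(6\kappa\beta_u^2r-\eta/2\bigr).
\end{equation}
We account for it in three cases.

First, at most two runs contain an endpoint of the chain. For each of them, \eqref{increase} is at most $r$.

Second, suppose that a step adjacent to the run has $d$-length more than $h_u$. Removing the factor $\omega_u$ from that step saves at least $W_uh_u$, and this saving is shared by at most two runs. For small $\kappa$ we have $h_u/2\ge6\kappa\beta_u^2r$, so the saving covers \eqref{increase}.

In the remaining case, both adjacent steps have $d$-length at most $h=h_u$, so they leave $B_u^+$. Both ends of the run are then at distance between $4r-h$ and $4r$ from $x_u$. We show that $\eta=\Omega(\beta_u^2r)$, which makes \eqref{increase} negative for small $\kappa$. By (i), there is a coordinate $\xi$ on $B_u^+$ that satisfies \eqref{coord} and has $\xi(x_u)=0$. At both ends of the run, $4r-3h\le|\xi|\le4r+2h$. Recall that $h\le r/100$.

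If $\xi$ has the same sign at both ends, then $\lambda-\eta\le10h$. Also $\lambda\ge2(2r-h)$ because the run visits $B_u$. Thus $\eta\ge r\ge\beta_u^2r/4$.

Suppose instead that the signs differ. Since $\xi$ changes by at most $3h$ in each step, every point of $B(x_u,2r)$ is within $d$-distance $4h$, and so within $\rho$-distance $6h$, of a point of the run. Apply Lemma \ref{straight} to the polygonal path in $Y$ through the points $(y,f(y))$ of the run. By the definition of $\beta_u$, we get $2r\beta_u\le6h+O(\sqrt{\eta\lambda})$. Since $6h\le r\beta_u$ and $\lambda\le\eta+12r$, it follows that $\beta_u^2r^2=O(\eta(\eta+12r))$. As $\beta_u\le2$, this gives $\eta=\Omega(\beta_u^2r)$.
\end{proof}

By \eqref{square}, a random signed sum of the bumps is likely to satisfy a Lipschitz bound on any given pair of inputs. We finish by turning it into a function that is Lipschitz on all pairs.

\begin{proof}[Proof of Theorem \ref{mainth}]
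We first flatten the bumps where the inputs are too dense for a union bound. For a scale $R$, call $y\in S$ \emph{$R$-crowded} if $S\cap B(y,R)$ contains $N^3$ points that are $\frac RN$-separated. Choose a maximal $3R$-separated set of $R$-crowded points. By \eqref{count}, it has $O(w/(N^2R))$ elements $y$, and we call the sets $S\cap B(y,4R)$ the \emph{$R$-clusters}. For every $R$-crowded $y'$, the set $S\cap B(y',R)$ lies in an $R$-cluster. The diameters of the clusters of all scales sum to $O(w/N)$.

For $t\in\mathcal A$, let $U_t\subseteq\mathbb R$ be the union of the convex hulls of the sets $\varphi_t(H)$, over all $R$-clusters $H$ with $R\le r_t$. Let $\psi_t(y)$ be the measure of $[0,\varphi_t(y)]\setminus U_t$. Then $\psi_t$ is constant on each of these clusters, $0\le\psi_t\le\varphi_t$, and $|\psi_t(y)-\psi_t(y')|\le|\varphi_t(y)-\varphi_t(y')|$. By (ii), an $R$-cluster meets the support of at most one $\varphi_t$ for each scale $r_t\ge R$. So the measures of the sets $U_t$ sum to $O(w)$, and
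\begin{equation}\label{height}
\sum_{t\in\mathcal A}\beta_t\delta_t\le2\sum_{t\in\mathcal A}\beta_t\psi_t(x_t)+O(w).
\end{equation}

Let $g=\sum_{u\in\mathcal A}\tau_u\beta_u\psi_u$, where the $\tau_u$ are independent uniform signs. Since $\psi_u$ vanishes on the inputs before $x_u$, the value $g(x_i)$ depends only on the signs $\tau_u$ with $u\le i$. We claim that there is $K=O(\sqrt\ell)$ such that for each $t\in\mathcal A$, with probability at least $\frac34$,
\begin{equation}\label{good}
|g(x_t)-g(x_i)|\le Kd(x_t,x_i)\qquad\text{for all }i<t.
\end{equation}

These distances lie in $[w/m,w]$. So it suffices to show that $|g(y)-g(x_t)|=O(\sqrt\ell R)$ for all scales $R$ and all $y\in S\cap B(x_t,R)$. At each point, at most one bump of each scale is nonzero. So the terms of $g$ with $r_u<R$ sum to $O(R)$ in absolute value, and the sum $g_R$ of the other terms is $O(N)$-Lipschitz. If $x_t$ is $R$-crowded, then $g_R$ is constant on $S\cap B(x_t,R)$. Otherwise this set has an $\frac RN$-net with fewer than $N^3$ points, and it is enough to bound $g_R$ on the net. For a net point $y$ and a large constant $C$, Hoeffding's inequality and \eqref{square} show that $|g_R(y)-g_R(x_t)|>C\sqrt\ell R$ has probability at most $N^{-5}$. A union bound over the net points and the $O(N)$ scales proves the claim.

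We now define labels. Let $y_0=g(x_0)$. For $t\ge1$, let $y_t$ be the number closest to $g(x_t)$ that satisfies $|y_t-y_i|\le Kd(x_t,x_i)$ for all $i<t$. These constraints are pairwise intersecting intervals, so $y_t$ exists. Induction and the triangle inequality give
\[
\min_{i\le t}\bigl(g(x_i)+Kd(x_t,x_i)\bigr)\le y_t\le\max_{i\le t}\bigl(g(x_i)-Kd(x_t,x_i)\bigr).
\]
In particular, \eqref{good} implies that $y_t=g(x_t)$.

Use the $1$-Lipschitz target $x_t\mapsto y_t/K$, and fix $t\in\mathcal A$. The earlier labels do not depend on $\tau_t$. With probability at least $\frac12$ over the earlier signs, \eqref{good} holds for both values of $\tau_t$. In that case, the two equally likely values of the target at $x_t$ differ by $2\beta_t\psi_t(x_t)/K$. So every algorithm has expected error at least $\beta_t\psi_t(x_t)/(2K)$ on trial $t$. By \eqref{height},
\[
\sum_{t\in\mathcal A}\beta_t\delta_t\le4K\opt_1(x)+O(w).
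\]
Together with Lemma \ref{select}(iii) and Lemma \ref{mstlower}, this gives $\sum_{t=1}^me_t=O(\ell^{5/2})\cdot\opt_1(x)$.
\end{proof}

\section{Discussion}

Our results show that the sharp bounds for a single variable do not require the learner to know the variable. They also show that, for absolute error, advance knowledge of the inputs is worth at most a factor of $O((\log\log m)^{5/2})$ in any metric space. We do not know whether some algorithm achieves a constant factor in Theorem \ref{mainth}. Our proof loses $(\log\log m)^2$ in Lemma \ref{select} and $(\log\log m)^{1/2}$ in the union bound.

It remains to find an analogue of Theorem \ref{mainth} for $p>1$. A natural test case is an unknown Lipschitz image of $[0,1]^n$ with $p=n$, where secants should presumably be replaced by interpolation on simplices. It would also be interesting to extend Theorem \ref{curves} to functions whose gradients are bounded only on average, in analogy with the classes $\mathcal F_q$ of \cite{KL}.

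\begin{thebibliography}{99}
\small
\bibitem{AO} G. Alberti and M. Ottolini, On the structure of continua with finite length and Go\l ab's semicontinuity theorem. Nonlinear Anal. 153 (2017).
\bibitem{BM} M. Badger and S. McCurdy, Subsets of rectifiable curves in Banach spaces I and II. arXiv:2002.11878 and arXiv:2208.10288.
\bibitem{Bate} D. Bate, Structure of measures in Lipschitz differentiability spaces. J. Amer. Math. Soc. 28 (2015).
\bibitem{BJ} C. Bishop and P. Jones, Wiggly sets and limit sets. Ark. Mat. 35 (1997).
\bibitem{BOS} G. Buttazzo, E. Oudet, and E. Stepanov, Optimal transportation problems with free Dirichlet regions. In Variational Methods for Discontinuous Structures, Birkh\"auser (2002).
\bibitem{DS} G. C. David and R. Schul, A sharp necessary condition for rectifiable curves in metric spaces. arXiv:1902.04030.
\bibitem{DMM} I. Doron-Arad, I. Mehalel, and E. Mossel, Online realizable regression and applications for ReLU networks. arXiv:2602.19172.
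\bibitem{Gen} J. Geneson, Sharper bounds for online learning of smooth functions of a single variable. arXiv:2105.14648.
\bibitem{GZ} J. Geneson and E. Zhou, Online learning of smooth functions. arXiv:2301.01434.
\bibitem{HLP} M. Herbster, G. Lever, and M. Pontil, Online prediction on large diameter graphs. NIPS (2008).
\bibitem{IW} M. Imase and B. Waxman, Dynamic Steiner tree problem. SIAM J. Discrete Math. 4 (1991).
\bibitem{James} R. C. James, Some self-dual properties of normed linear spaces. Ann. of Math. Studies 69 (1972).
\bibitem{JS} W. B. Johnson and G. Schechtman, Diamond graphs and super-reflexivity. J. Topol. Anal. 1 (2009).
\bibitem{Jones} P. Jones, Rectifiable sets and the traveling salesman problem. Invent. Math. 102 (1990).
\bibitem{KL} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. Theoret. Comput. Sci. 148 (1995).
\bibitem{KC} I. Kuzborskij and N. Cesa-Bianchi, Locally-adaptive nonparametric online learning. arXiv:2002.01882.
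\bibitem{Long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. Theoret. Comput. Sci. 241 (2000).
\bibitem{Oki} K. Okikiolu, Characterization of subsets of rectifiable curves in $\mathbb R^n$. J. London Math. Soc. 46 (1992).
\bibitem{Pisier} G. Pisier, Martingales with values in uniformly convex spaces. Israel J. Math. 20 (1975).
\bibitem{RXZ} V. Raman, S. Xie, and S. Zhou, Transductive and learning-augmented online regression. arXiv:2510.03917.
\bibitem{Schul} R. Schul, Subsets of rectifiable curves in Hilbert space: the analyst's TSP. J. Anal. Math. 103 (2007).
\bibitem{Xie} W. Xie, Worst-case error bounds for online learning of smooth functions. arXiv:2502.16388.
\end{thebibliography}

\end{document}
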